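# Sums of Squares on the Confusion Graph: Reach and Limits of Semidefinite Bounds for Index Coding, Distributed Storage, and Guessing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rates of index coding, locally recoverable distributed storage, and guessing games on a directed graph are determined by the independence numbers of its confusion graphs. This paper asks what remains of that characterization when the independence number is replaced by the Lovász theta function, or by a fixed level of the Lasserre (sum-of-squares) hierarchy, and the message length tends to infinity. Each level is shown to reduce to a finite linear program. The first level gives exactly the maximum acyclic induced subgraph bound. For messages of equal length, if that bound is $a$, then no fixed level certifies a broadcast rate above $2^a-1$. For $a=2$ the ceiling $3$ is best possible, although the broadcast rate itself can be arbitrarily large. The hierarchy converges to the broadcast rate on the pentagon, but to $9/4$ instead of $7/3$ on the complement of the heptagon. On a graph built from the Vámos matroid, it beats the polymatroidal bound. The semidefinite and polymatroidal bounds are therefore incomparable.

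## I. Introduction

This paper compares two ways of proving converse results for index coding, distributed storage, and guessing games: entropy inequalities, and semidefinite relaxations applied to the confusion graph.

*Confusion graphs.* Alon, Hassidim, Lubetzky, Stav, and Weinstein [2] described index codes as colorings of a confusion graph. The independent sets of the same graph are the storage codes, and the largest one gives the optimal guessing strategy. Extending results of Mazumdar [3] and of Shanmugam and Dimakis [4], Arbabjolfaei and Kim [1] expressed the optimal rates of all three problems through the growth of the independence number with the message length. Any upper bound on this growth is thus a converse for all three problems.

*Entropy bounds.* The standard converses do not use the confusion graph. The simplest is the acyclic bound of Bar-Yossef, Birk, Jayram, and Kol [5]. The stronger polymatroidal bound collects the consequences of the Shannon inequalities. Blasiak, Kleinberg, and Lubetzky [6] used it to find the broadcast rates of cycles and their complements. Non-Shannon inequalities [7], [8] sometimes improve it [6], [9], [10].

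*Semidefinite bounds.* The usual tools for bounding an independence number are the theta function of Lovász [11] and the hierarchy of Lasserre [12], [13] that begins with it. An early version of [14] worked with the clique number of the confusion graph and, as we recall it, with the theta function. The final version acknowledges an error in the clique-number argument and takes another route. We know of no determination of what these relaxations prove about capacity.

In this paper, we study the lower bound $\beta^{(r)}$ on the broadcast rate $\beta$ that level $r$ gives for long messages, and its limit $\beta^{(\infty)}$ as $r\to\infty$. We show that $\beta^{(r)}$ is the value of a linear program that does not involve the message length (Theorem 1), and that $\beta^{(1)}$ is the acyclic bound $a$ (Theorem 2). Both results allow unequal message lengths. Our main result (Theorem 3) is that, for equal lengths and every directed graph,
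$$a\le\beta^{(\infty)}\le 2^a-1 .$$
The ceiling depends on neither the level nor the number of nodes, and it is best possible for $a=2$. We then compute $\beta^{(\infty)}$ for the pentagon and the complement of the heptagon (Theorem 4). Finally, we show that the hierarchy can lose to the polymatroidal bound by an arbitrarily large factor and can also beat it (Theorem 5).

The closest work in method is by Blekherman, Raymond, Singh, and Thomas [15]. For graph densities, they show that sums of squares are governed on a logarithmic scale by $2\times2$ minors, and that they cannot test certain classical inequalities. Theorem 1 is a counterpart of their description for the Lasserre program over finite alphabets with exact recovery constraints. The doubling operation used below is familiar from flag algebras [16], reflection arguments [17], and the copy step of Zhang and Yeung [7]. The main new tool is a pricing argument (Proposition 2) that produces feasible solutions at all levels at once.

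Sections II and III give the background and the definitions. Section IV derives the linear program and two methods for estimating it. Section V compares the bounds, and Section VI lists open questions. Three proofs are deferred to the appendices.

## II. Mathematical Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$. Let $G$ be a loopless directed graph on $[n]$. We write $A_j$ for the set of in-neighbors of $j$ and put $B_j=[n]\setminus(A_j\cup\{j\})$. An undirected edge counts as two opposite edges. The tuple $\lambda=(\lambda_1,\dots,\lambda_n)$ consists of positive integers, with $\lambda(U)=\sum_{j\in U}\lambda_j$ and $|\lambda|=\lambda([n])$. When $\lambda$ is omitted, it is the all-ones tuple.

### A. Acyclic Sets

A set of nodes is *acyclic* if it induces no directed cycle. Let $a(U,\lambda)$ be the largest weight $\lambda(I)$ of an acyclic set $I\subseteq U$, and let $a(G,\lambda)=a([n],\lambda)$.

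**Lemma 1.** *If $I$ and $U$ are disjoint, $I$ is acyclic, and there is no edge from $U$ to $I$, then $a(I\cup U,\lambda)\ge\lambda(I)+a(U,\lambda)$.*

*Proof.* No cycle within $I\cup U$ meets both sets. Hence the union of $I$ with an acyclic subset of $U$ is acyclic. ∎

### B. Confusion Graphs

Two tuples $x,z$ are *confusable* if $x(A_j)=z(A_j)$ and $x_j\ne z_j$ for some $j$. For a positive integer $t$, the confusion graph $\Gamma_{t\lambda}$ has vertex set $\prod_j\{0,1\}^{t\lambda_j}$, and its edges are the confusable pairs. Its independence number is $\alpha(\Gamma_{t\lambda})$.

### C. The Lasserre Hierarchy

For an undirected graph $\Gamma$, let $\vartheta_r(\Gamma)$ be the maximum of $\sum_x y(\{x\})$ over real functions $y$ on the vertex sets of size at most $2r$, subject to the following conditions:

- $y(\emptyset)=1$;
- $y(S)=0$ whenever $S$ is not independent;
- the matrix $\big(y(S\cup S')\big)_{|S|,|S'|\le r}$ is positive semidefinite.

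Then $\vartheta_1$ is the Lovász theta function, $\vartheta_1\ge\vartheta_2\ge\dots\ge\alpha$, and $\vartheta_r(\Gamma)=\alpha(\Gamma)$ for all sufficiently large $r$ [13].

### D. Patterns

A *pattern* $P$ is a finite set of $n$-tuples of formal symbols. Each symbol has a *position* $j\in[n]$, occurs only in coordinate $j$, and has weight $\lambda_j$. We regard tuples and subtuples as sets of symbols. We write $\sigma(P)$ for the set of symbols of $P$ and $\lambda(L)$ for the weight of $L\subseteq\sigma(P)$. An isomorphism is a position-preserving renaming of symbols. The pattern with one tuple is denoted by $X$. A pattern is *consistent* if no two of its tuples are confusable.

For $x\in P$, the symbol $x_j$ can be *recovered* from $L$ if $x(A_j)\subseteq L$. We write $L\rightsquigarrow F$ if $F$ arises from $L$ by adding recovered symbols one at a time, and we call the symbols of $L$ *given*. The largest such $F$ is the closure $\operatorname{cl}L$. The set $L$ is *closed* if $\operatorname{cl}L=L$.

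The *double of $P$ over $L$* is $P[L]=P\cup P^*$. Here $P^*$ is the copy of $P$ in which each symbol $s\notin L$ is replaced by a new symbol $s^*$. In particular, $P[\sigma(P)]=P$.

**Lemma 2.** *If $P$ is consistent, then $P[L]$ is consistent iff $L$ is closed.*

*Proof.* If $x(A_j)\subseteq L$ and $x_j\notin L$, then $x$ and $x^*$ are confusable. Conversely, let $L$ be closed and suppose $x(A_j)=z^*(A_j)$ with $x,z\in P$. Then $x(A_j)=z(A_j)\subseteq L$. Hence $x_j=z_j\in L$, and so $z_j^*=x_j$. ∎

## III. Problem Definitions

### A. Optimal Rates

In index coding, receiver $j$ knows $x(A_j)$ and must decode $x_j\in\{0,1\}^{t\lambda_j}$ from a common broadcast. Let $\beta(G,\lambda)$ be the infimum over $t$ of the least broadcast length divided by $t$. This is the reciprocal of the $\lambda$-directed capacity of [1], and $\beta(G)$ is the *broadcast rate*. By [1, Sec. V],
$$\beta(G,\lambda)=|\lambda|-\lim_{t\to\infty}\frac1t\log\alpha(\Gamma_{t\lambda}).\tag{1}$$
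The limit is also the supremum, since products of independent sets are independent.

The limit in (1) is the amount of data, per unit of $t$, that $n$ servers can store if server $j$ holds $t\lambda_j$ bits and must be repairable from the servers in $A_j$. For the all-ones tuple it equals $n-\beta(G)$, which is also the optimal guessing number when all players have the same alphabet.

### B. The Polymatroidal Bound

Let $\beta_{\rm PM}(G)$ be the minimum of $f([n])$ over monotone submodular functions $f$ on the subsets of $[n]$ such that $f(\emptyset)=0$ and
$$f(B_j\cup\{j\})-f(B_j)=f(\{j\})=1,\qquad j\in[n].$$
After a change of variables, this is the bound $b_2$ of [6]. It satisfies $a(G)\le\beta_{\rm PM}(G)\le\beta(G)$.

### C. The Semidefinite Bounds

Replacing $\alpha$ by $\vartheta_r$ in (1), we define
$$\beta^{(r)}(G,\lambda)=|\lambda|-\lim_{t\to\infty}\frac1t\log\vartheta_r(\Gamma_{t\lambda}),\qquad \beta^{(\infty)}=\sup_r\beta^{(r)}.$$
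The existence of the limit is part of Theorem 1. We have $\beta^{(1)}\le\beta^{(2)}\le\dots\le\beta^{(\infty)}\le\beta$. Since the hierarchy is eventually exact for each $t$, asking whether $\beta^{(\infty)}=\beta$ is asking whether the limits in $r$ and $t$ commute.

## IV. Semidefinite Bounds via Patterns

### A. A Linear Program

Fix $G$, $\lambda$, and $r$. Take a real variable $w(P)$ for each isomorphism class of consistent patterns with at most $2r$ tuples, and set $w(\emptyset)=0$. For consistent $P$ with at most $r$ tuples, write
$$W(P,L)=w(P[\operatorname{cl}L])+\lambda(\operatorname{cl}L\setminus L),$$
where the closure is taken in $P$.

Let $P$ and $P'$ have at most $r$ tuples each, with $P\cup P'$ consistent, and let $K=\sigma(P)\cap\sigma(P')$. For all $K\subseteq L\subseteq\sigma(P)$ and $K\subseteq L'\subseteq\sigma(P')$, impose the constraint
$$2w(P\cup P')\ \ge\ W(P,L)+W(P',L').\tag{2}$$
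Let $\ell_r$ be the minimum of $w(X)$ under these finitely many constraints.

Call a constraint *trivial* if $L=L'=K$ and some isomorphism $P\to P'$ fixes $K$ pointwise. In that case $P\cup P'\cong P[K]$, the set $K$ is closed by Lemma 2, and (2) is an identity. The following lemma, proved in Appendix A, lets us make every other constraint strict.

**Lemma 3.** *There is an isomorphism-invariant function $w_1$ with $w_1(\emptyset)=0$ and $w_1(X)=1$ such that, for every nontrivial constraint,*
$$2w_1(P\cup P')>w_1(P[\operatorname{cl}L])+w_1(P'[\operatorname{cl}L']).$$

**Theorem 1.** *For all $G$, $\lambda$, and $r$, the limit defining $\beta^{(r)}(G,\lambda)$ exists, and $\beta^{(r)}(G,\lambda)=\ell_r$. Moreover, $\vartheta_r(\Gamma_{t\lambda})\le2^{t(|\lambda|-\ell_r)}$ for every $t$.*

*Proof.* An *assignment* $\phi$ gives each symbol of position $j$ a value in $\{0,1\}^{t\lambda_j}$. It turns a pattern $P$ into a set $\phi(P)$ of vertices of $\Gamma_{t\lambda}$.

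*Upper bound on $\vartheta_r$.* Let $y$ be feasible at level $r$. For any pattern with at most $2r$ tuples, consistent or not, put $\tau(P)=\mathbb E\,y(\phi(P))$ with $\phi$ uniformly random. The objective value is $2^{t|\lambda|}\tau(X)$.

Choose vectors with $\langle u_S,u_{S'}\rangle=y(S\cup S')$. For $P$ with at most $r$ tuples, let $u_{P,L}$ be the conditional expectation of $u_{\phi(P)}$ given $\phi|_L$. By conditional independence,
$$\tau(P\cup P')=\mathbb E\langle u_{P,K},u_{P',K}\rangle,\qquad \tau(P[L])=\mathbb E\|u_{P,L}\|^2 .$$
The second quantity is nondecreasing in $L$ by Jensen's inequality.

Suppose $L\rightsquigarrow F$. If $\phi(P[L])$ is independent, then induction along the recovery shows that $\phi(s)=\phi(s^*)$ for all $s\in F\setminus L$. These equalities hold with probability $2^{-t\lambda(F\setminus L)}$, and conditioning on them gives $\tau(P[L])=2^{-t\lambda(F\setminus L)}\tau(P[F])$. If also $L'\rightsquigarrow F'$, and both $L$ and $L'$ contain $K$, the Cauchy–Schwarz inequality yields
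$$\tau(P\cup P')^2\le 2^{-t\lambda(F\setminus L)}\tau(P[F])\cdot 2^{-t\lambda(F'\setminus L')}\tau(P'[F']).\tag{3}$$

If $\tau$ never vanishes, then $w=-\frac1t\log|\tau|$ satisfies (2), and so $\tau(X)\le2^{-t\ell_r}$. Otherwise, fix a vertex $z$ and replace $y(S)$ by $(1-\epsilon)y(S)+\epsilon\,\mathbf 1[S\subseteq\{z\}]$. This function is feasible, and its $\tau$ is nowhere zero for all but finitely many $\epsilon\in(0,1)$. Letting $\epsilon\to0$ proves the bound.

This argument also shows that the linear program is feasible. Its minimum is attained, because (2) with $P=X$, $P'=\emptyset$, and $L=\sigma(X)$ gives $w(X)\ge0$.

*Lower bound on $\vartheta_r$.* Add $\epsilon w_1$ to an optimal solution. We obtain $w$ with $w(X)=\ell_r+\epsilon$ that satisfies every nontrivial constraint with slack at least some $\delta>0$. An independent set $S$ of $\Gamma_{t\lambda}$ is itself a consistent pattern. Put $y(S)=2^{-tw(S)}$ for independent $S$, and $y(S)=0$ otherwise. The objective value is $2^{t(|\lambda|-\ell_r-\epsilon)}$, so it suffices to prove positive semidefiniteness for large $t$.

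Let $(c_S)$ be a real vector indexed by the independent sets of size at most $r$. (All other rows of the matrix vanish.) Let $\mathcal P$ contain one representative of each isomorphism class of consistent patterns with at most $r$ tuples. If $S\cong P\in\mathcal P$, divide $c_S$ equally among the assignments $\phi$ that are injective in each position and satisfy $\phi(P)=S$. This defines a function $c_P(\phi)$, which we set to zero on noninjective assignments. It is invariant under the automorphisms of $P$.

Let $c_{P,L}$ be the marginal of $c_P$, obtained by summing over the values of the symbols outside $L$. For closed $F$, define
$$\eta(P,F)=2^{-tw(P[F])}\|c_{P,F}\|^2,$$
with the Euclidean norm, and let $\eta$ be the largest of these numbers. By the Cauchy–Schwarz inequality,
$$\|c_{P,L}\|^2\le2^{t\lambda(\operatorname{cl}L\setminus L)}\|c_{P,\operatorname{cl}L}\|^2\le2^{tW(P,L)}\eta.\tag{4}$$

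A *matching* $\pi$ between disjoint copies of $P,P'\in\mathcal P$ is a position-preserving bijection from some $L\subseteq\sigma(P)$ to some $L'\subseteq\sigma(P')$. Let $y_\pi$ be the value of $2^{-tw}$ on the pattern obtained by gluing along $\pi$, or zero if that pattern is inconsistent. Let $\langle c_P,c_{P'}\rangle_\pi$ be the inner product of $c_{P,L}$ and $c_{P',L'}$ under the identification $\pi$. Then
$$\sum_{S,S'}c_Sc_{S'}\,y(S\cup S')=\sum_{P,P'\in\mathcal P}\ \sum_{\rho\subseteq\pi}(-1)^{|\pi\setminus\rho|}\,y_\rho\,\langle c_P,c_{P'}\rangle_\pi ,\tag{5}$$
where the inner sum is over nested pairs of matchings. Indeed, suppose that the coincidences between injective assignments $\phi$ and $\phi'$ form the matching $\pi_0$. The coefficient of $c_P(\phi)c_{P'}(\phi')$ on the right is $\sum_{\rho\subseteq\pi\subseteq\pi_0}(-1)^{|\pi\setminus\rho|}y_\rho=y_{\pi_0}$, as on the left.

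A term of (5) with $y_\rho\ne0$ corresponds to a constraint (2): glue $P$ and $P'$ along $\rho$, and let $L$ and $L'$ be the domain and range of $\pi$.

- If the constraint is trivial, then $\rho=\pi$, the two representatives coincide, and $\pi$ extends to an automorphism. The term equals $\eta(P,L)\ge0$. Every $\eta(P,F)$ occurs in this way.
- If the constraint is nontrivial, then by (4) the term has absolute value at most $2^{-t\delta/2}\eta$.

The number $N$ of terms does not depend on $t$. Hence (5) is at least $(1-N2^{-t\delta/2})\eta$, which is nonnegative once $t\ge(2\log N)/\delta$. ∎

**Remark 1.** The tuple $\lambda$ enters (2) only through the constant terms, and it does so linearly. By duality, $\beta^{(r)}(G,\lambda)$ is a maximum of finitely many rational linear forms in $\lambda$. Each level therefore gives a polyhedral outer bound on the capacity region.

### B. Lower Bounds by Doubling

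In the rest of this section, $\lambda$ is the all-ones tuple.

**Proposition 1.** *Let $P_0=X$, and for $i\in[k]$ let $P_i=P_{i-1}[F_i]$, where $L_i\rightsquigarrow F_i$ in $P_{i-1}$. Suppose $L\rightsquigarrow\sigma(P_k)$ in $P_k$, and let $g=|\sigma(P_k)\setminus L|$. Then*
$$\beta^{(2^k)}(G)\ \ge\ \sum_{i=1}^k\frac{|F_i\setminus L_i|}{2^i}+\frac g{2^k}\ =\ n-\sum_{i=1}^k\frac{|L_i|}{2^i}-\frac{|L|}{2^k}.$$

*Proof.* Each $P_i$ has at most $2^k$ tuples, and (3) does not require consistency. With $P'=\emptyset$, it gives
$$\tau(P_{i-1})^2\le2^{-t|F_i\setminus L_i|}\tau(P_i),\qquad \tau(P_k)^2\le2^{-tg}\tau(P_k).$$
Thus $\tau(P_k)\le2^{-tg}$, and backward induction gives the required bound on $\tau(X)$. The equality follows from $|\sigma(P_i)|=2|\sigma(P_{i-1})|-|F_i|$. ∎

A *doubling of type $j$ at the tuple $x$*, where $B_j\ne\emptyset$, is a step with $L_i=x(A_j)$ and $F_i=x(A_j\cup\{j\})$. We record it by joining $x$ and $x^*$ with an edge of type $j$, and we copy the earlier edges along with the pattern. After $k$ such steps, the $2^k$ tuples form a tree. Two tuples share their symbol in position $i$ iff no edge on the path between them has a type $j$ with $i\in B_j$. Proposition 1 then reads
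$$\beta^{(2^k)}(G)\ge1+(g-1)/2^k.\tag{6}$$

### C. Upper Bounds by Pricing

A *fractional cover* of a set $J$ assigns weights $\mu_Q\ge0$ to subsets $Q\subseteq J$ so that each element of $J$ receives total weight at least one.

**Proposition 2.** *Let $\mathcal F$ be a family of subsets of $[n]$ that contains $[n]$, with prices $v:\mathcal F\to\mathbb R_{\ge0}$. Suppose that the following holds whenever $J\in\mathcal F$, the sets $I,U\subseteq J$ are disjoint, $I$ is nonempty and acyclic, and there is no edge from $U$ to $I$: some fractional cover $\mu$ of $J$ by members of $\mathcal F$ satisfies*
$$|I|+\sum_{Q\cap U=\emptyset}\mu_Qv(Q)+2\sum_{Q\cap U\ne\emptyset}\mu_Qv(Q)\ \le\ 2v(J).\tag{7}$$
*Then $\beta^{(\infty)}(G)\le v([n])$.*

Informally, doubling a pattern doubles the budget attached to a subtuple. Its shared parts need to be bought only once, and the saving must pay one unit for each recovered symbol.

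*Proof.* A *piece* of a pattern $P$ is a set of symbols $S=x(J)$ with $x\in P$ and $J\in\mathcal F$. Its price is $v(S)=v(J)$. A *cover* of $P$ is a nonnegative weighting $\nu$ of its pieces such that
$$\sum_{S:\ s\in S\subseteq x}\nu(S)\ge1\quad\text{for every } x\in P \text{ and } s\in x.\tag{8}$$
Let $w(P)$ be the least cost $\sum_S\nu(S)v(S)$ of a cover. Then $w(\emptyset)=0$ and $w(X)\le v([n])$. By Theorem 1, it suffices to verify (2) for patterns of every size.

Put $d_L(S)=1$ if $S\subseteq L$, and $d_L(S)=2$ otherwise. We claim that every cover $\nu$ of $P$ satisfies
$$W(P,L)\le\sum_Sd_L(S)\,\nu(S)\,v(S).\tag{9}$$
To deduce (2), restrict an optimal cover of $P\cup P'$ to the pieces of $P$ and to those of $P'$. Both restrictions are covers, so we may add the two instances of (9). A piece of both patterns lies in $K$ and receives the coefficient $1+1$. Any other piece receives at most $2$. This gives (2).

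To prove (9), let $F=\operatorname{cl}L$. Fix an order in which $F\setminus L$ is recovered, and let $x^s$ be the tuple used to recover $s$. For each piece $S$, define
$$I_S=\{s\in F\setminus L:\ s\in S\subseteq x^s\},\qquad U_S=S\setminus F.$$
By (8),
$$\sum_S\nu(S)|I_S|\ge|F\setminus L|.\tag{10}$$
Identify the symbols of $S$ with their positions. If $s\in I_S$, then every in-neighbor of $s$ within $S$ belongs to $x^s$, so it was given or was recovered before $s$. Hence $I_S$ is acyclic, and there is no edge from $U_S$ to $I_S$.

For each $S$ with $I_S\ne\emptyset$, replace $S$ by the fractional cover that (7) provides for $I_S$ and $U_S$, scaled by $\nu(S)$. The result $\nu'$ is again a cover of $P$. Give weight $\nu'(S)$ to both $S$ and $S^*$, which are a single piece when $S\subseteq F$. This is a cover of $P[F]$ of cost $\sum_Sd_F(S)\nu'(S)v(S)$.

An original piece with $I_S=\emptyset$ contributes at most $d_L(S)\nu(S)v(S)$ to this cost. An original piece with $I_S\ne\emptyset$ has $d_L(S)=2$, and by (7) it contributes at most $\nu(S)\big(2v(S)-|I_S|\big)$. Summing and applying (10) proves (9). ∎

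## V. Relationships

### A. Semidefinite Bounds Versus the Acyclic Bound

We begin with the theta function.

**Theorem 2.** *For all $G$ and $\lambda$, we have $\beta^{(1)}(G,\lambda)=a(G,\lambda)$.*

*Proof.* Identify $\sigma(X)$ with $[n]$, and write $a=a(G,\lambda)$. If $L$ is the complement of an acyclic set of weight $a$, then $\operatorname{cl}L=[n]$. Constraint (2) with $P=X$ and $P'=\emptyset$ gives $2w(X)\ge w(X)+a$. Hence $\ell_1\ge a$.

The nonempty consistent patterns with at most two tuples are the doubles $X[F]$ with $F$ closed. Put
$$w(X[F])=a+a([n]\setminus F,\lambda),$$
so that $w(X)=a$. (A similar function appears in [6, Claim 2.6].) Lemma 1, applied with $I=\operatorname{cl}L\setminus L$ and $U=[n]\setminus\operatorname{cl}L$, gives
$$W(X,L)\le a+a([n]\setminus L,\lambda).$$
The right side is at most $2w(X)$. It is also at most $w(X[K])$ for every closed $K\subseteq L$. These two facts give all the constraints (2), so $\ell_1\le a$. ∎

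Our main result is that the higher levels remain tied to the same quantity.

**Theorem 3.** *Every directed graph $G$ satisfies*
$$a(G)\le\beta^{(\infty)}(G)\le2^{a(G)}-1.$$
*Among graphs with $a(G)=2$, the supremum of $\beta^{(\infty)}(G)$ is exactly $3$, even if only undirected graphs are allowed.*

*Proof.* The lower bound follows from Theorem 2. For the upper bound, apply Proposition 2 with all subsets of $[n]$ and the prices $v(J)=2^{a(J)}-1$.

Given $J$, $I$, and $U$, write $b=a(J)$ and $k=|I|$, so that $1\le k\le b$. Cover $J$ by the two sets $J\setminus U$ and $U$. We have $a(J\setminus U)\le b$, and Lemma 1 gives $a(U)\le b-k$. The left side of (7) is therefore at most
$$k+(2^b-1)+2(2^{b-k}-1).$$
This is at most $2(2^b-1)$, because $k-1\le2^{b-k+1}(2^{k-1}-1)$.

For the last assertion, Appendix B constructs, for every $k\ge1$, an undirected graph with $a(G)=2$ and $\beta^{(2^k)}(G)\ge3-2^{1-k}$. ∎

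### B. Semidefinite Bounds Versus the Broadcast Rate

Let $\overline{C_{2m+1}}$ be the complement of the cycle of length $2m+1$, labeled so that $B_j=\{j-1,j+1\}$ modulo $2m+1$. By [6], it has $\beta=\beta_{\rm PM}=2+1/m$. For $m=2$ it is the pentagon.

**Theorem 4.** *We have*
$$\beta^{(\infty)}(C_5)=\tfrac52=\beta(C_5),\qquad \beta^{(\infty)}(\overline{C_7})=\tfrac94<\tfrac73=\beta(\overline{C_7}).$$

*Proof. Lower bounds.* We always double at an end of the current tree, so the tree is a path.

- For $m=2$, use the types $2,4,4,\dots$ in this order. The edge types along the path repeat the sequence $2,4$.
- For $m=3$, use the types $4,2,6,6,\dots$. The edge types along the path repeat the sequence $4,2,4,6$.

Give the symbols of the first tuple, and traverse the path. Each edge introduces two new symbols. If one is given, the other can be recovered.

We can do better on a segment $x^0,\dots,x^m$ whose edges have the types $2,4,\dots,2m$. Here $x^i$ has new symbols in positions $2i-1$ and $2i+1$. Suppose $x^0$ is known, and give the symbols of $x^m$ in positions $3,5,\dots,2m-1$. Only positions $1$ and $2m+1$ of $x^m$ remain unknown. Since $2m+1\in B_1$, they can be recovered in that order. Each $x^i$ with $0<i<m$ now has a single unknown symbol, in position $2i+1$, which can be recovered too. The segment thus yields $m+1$ recovered symbols.

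Up to a bounded error at the ends, we recover three symbols per two edges when $m=2$, and five per four edges when $m=3$. Letting $k\to\infty$ in (6) gives $5/2$ and $9/4$.

*Upper bounds.* For the pentagon, use $\beta^{(\infty)}\le\beta$. For $\overline{C_7}$, apply Proposition 2 with the cliques of $\overline{C_7}$ at price $1$ and the set $[7]$ at price $9/4$. There are three cases.

- If $J$ is a clique, then $|I|=1$ and $U=\emptyset$. Covering $J$ by itself gives $1+1\le2$.
- If $J=[7]$ and $U=\emptyset$, then $|I|\le2$. Covering $J$ by itself gives at most $2+9/4\le9/2$.
- If $J=[7]$ and $U\ne\emptyset$, then $|I|=1$ by Lemma 1. By symmetry, let $I=\{2\}$, so that $U\subseteq\{1,3\}$. Put weight $1/2$ on each of the cliques
$$\{1,3,5\},\quad\{1,3,6\},\quad\{2,4,6\},\quad\{2,4,7\},\quad\{2,5,7\}.$$
This is a fractional cover in which only the first two cliques meet $U$. The left side of (7) is $1+3/2+2=9/2$. ∎

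By (1), the normalized storage rate and the equal-alphabet guessing number of $\overline{C_7}$ are $14/3$. The upper bounds on them from the hierarchy converge to $19/4$.

### C. Semidefinite Bounds Versus the Polymatroidal Bound

To turn Theorem 3 into a separation, we need graphs with $a(G)=2$ and a large polymatroidal bound. We claim no novelty for their existence and include a short proof based on Zykov's construction [18].

**Lemma 4.** *For every $k\ge1$, there is an undirected graph $G$ with $a(G)=2$ and $\beta_{\rm PM}(G)\ge1+k/2$.*

*Proof.* Let $H_0$ be a single node. Form $H_{k+1}$ from disjoint copies $H'$ and $H''$ of $H_k$ by adding, for each independent set $S$ of $H''$, a new node with neighborhood $S$. These graphs are triangle-free. Let $G$ be the complement of $H_k$. Then $a(G)=2$ for $k\ge1$, and $B_j$ is the neighborhood of $j$ in $H_k$.

Let $f$ be monotone and submodular, with $f(\emptyset)=0$ and $f(B_j\cup\{j\})\ge f(B_j)+1$ for all $j$. We show by induction that $f(S)\ge1+k/2$ for some independent set $S$ of $H_k$. The case $k=0$ is immediate.

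For $H_{k+1}$, submodularity shows that the hypothesis on $f$ passes to both copies. We obtain independent sets $S'$ of $H'$ and $S''$ of $H''$, each of value at least $1+k/2$. Let $j$ be the new node with $B_j=S''$. Then
$$f(S'\cup S'')+f(S'\cup\{j\})\ge f(S'\cup S''\cup\{j\})+f(S')\ge f(S'')+1+f(S')\ge k+3.$$
Both sets on the left are independent in $H_{k+1}$, and one of them has value at least $1+(k+1)/2$. ∎

**Theorem 5.** *The bounds $\beta^{(\infty)}$ and $\beta_{\rm PM}$ are incomparable.*

1. *For every $M$, some undirected graph satisfies $\beta^{(\infty)}\le3$ and $\beta\ge\beta_{\rm PM}\ge M$.*
2. *Some directed graph satisfies $\beta_{\rm PM}\le12$ and $\beta^{(32)}\ge12+\frac1{32}$.*

*Proof.* Part 1 combines Theorem 3 and Lemma 4. Part 2 is proved in Appendix C. ∎

## VI. Concluding Remarks

Fixed levels of the Lasserre hierarchy on the confusion graph can prove converses that Shannon inequalities cannot. However, their strength is bounded by a function of the acyclic bound alone, whereas the broadcast rate is not. Through (1), each result above also applies to distributed storage and guessing games, with $n-\beta^{(r)}$ as the upper bound on the rate.

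Two questions remain open. First, we have shown the ceiling $2^a-1$ to be sharp only for $a\le2$, and its true growth in $a$ may be much slower. Second, our theorems fix the level before the message length grows. They do not determine how fast the level must grow with $t$ to recover the broadcast rate, even for $\overline{C_7}$.

## Appendix A: Proof of Lemma 3

The proof adapts the standard argument that homomorphism counts determine a finite structure [19].

Use the alphabet $[r+1]$ in every position. Let $\phi$ be a uniformly random assignment, and let $Z$ be an independent, uniformly random subset of $[r+1]^n$. Put
$$\tau_1(P)=\Pr[\phi(P)\subseteq Z]>0,\qquad w_1=-\log\tau_1 .$$
Then $w_1(\emptyset)=0$ and $w_1(X)=1$.

Let $p_{P,F}$ be the probability that $\phi(P)\subseteq Z$, conditional on $Z$ and $\phi|_F$. With $F=\operatorname{cl}L$ and $F'=\operatorname{cl}L'$, the Cauchy–Schwarz and Jensen inequalities give
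$$\tau_1(P\cup P')^2=(\mathbb E\,p_{P,K}\,p_{P',K})^2\le\mathbb E\,p_{P,F}^2\cdot\mathbb E\,p_{P',F'}^2=\tau_1(P[F])\,\tau_1(P'[F']).$$
We must show that equality forces the constraint to be trivial.

Suppose equality holds. Then $p_{P,F}=p_{P,K}$ and $p_{P',F'}=p_{P',K}$ pointwise, and $p_{P,K}$ is a constant multiple of $p_{P',K}$. Taking $Z=[r+1]^n$ shows that the constant is one.

Choose an assignment $\psi$ of $P$ that is injective in each position, and let $Z_0=\psi(P)$. Then $p_{P,K}>0$ at $(Z_0,\psi|_K)$. If there were a symbol $s\in F\setminus K$, we could give it a letter that does not occur in its position in $Z_0$. This would make $p_{P,F}$ zero without changing $p_{P,K}$. Hence $F=K$, and likewise $F'=K$. In particular, $L=L'=K$.

Möbius inversion in $Z$ turns the identity $p_{P,K}=p_{P',K}$ into
$$\Pr\big[\phi(P)=Z_0\ \big|\ \phi|_K=\psi|_K\big]=\Pr\big[\phi(P')=Z_0\ \big|\ \phi|_K=\psi|_K\big].$$
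The left side is positive. Hence some position-preserving map of symbols fixes $K$ and carries $P'$ onto $P$. By symmetry, there is also such a map from $P$ onto $P'$. Both maps are surjective on finite sets of symbols, so both are isomorphisms. The constraint is therefore trivial. ∎

## Appendix B: Proof of Sharpness in Theorem 3

A *block* of level $h\in\{0,\dots,k\}$ is a set $\{i2^h,\dots,(i+1)2^h-1\}\subseteq\{0,\dots,2^k-1\}$. Let $h(b)$ be the level of a block $b$, and let $b^-$ be its first element. Put $b^+=b^-+2^{h(b)-1}$ if $h(b)\ge1$, and $b^+=b^-$ otherwise.

The nodes of a graph $H$ are the $2^{k+1}-1$ blocks and $k$ further nodes $j_1,\dots,j_k$. Its edges join

- $b$ and $b'$, whenever $b^+\in b'\subsetneq b$;
- $b$ and $j_h$, whenever $h>h(b)$ and $2^{h-1}$ divides $b^-$.

We first check that $H$ is triangle-free. If $b^+\in b'\subsetneq b$, then $(b')^-=b^+$, which is an odd multiple of $2^{h(b)-1}$. A common neighbor $j_h$ of $b$ and $b'$ would need both $h>h(b)$ and $h\le h(b)$. A triangle of blocks $b''\subsetneq b'\subsetneq b$ would give $(b')^-=b^+=(b'')^-=(b')^+$, which is impossible because $h(b')\ge1$. Finally, the nodes $j_h$ are pairwise nonadjacent. Thus the complement $G$ of $H$ has $a(G)=2$, and each set $B_j$ is a neighborhood in $H$.

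Start with one tuple, numbered $0$. At step $h=1,\dots,k$, perform a doubling of type $j_h$ at tuple $0$, and give the copy of tuple $i$ the number $i+2^{h-1}$. The final tree has one edge for each block $c$ of positive level. This edge joins $c^-$ and $c^+$ and has type $j_{h(c)}$.

Let $s_b$ be the symbol of tuple $b^+$ in position $b$. A tree edge that leaves the block $b$ comes from a block $c\supsetneq b$. Its end in $b$ is a multiple of $2^{h(c)-1}$, so that end is $b^-$. Hence $b$ is adjacent to $j_{h(c)}$ in $H$, and the edge changes the symbol in position $b$. It follows that $s_b$ occurs only in tuples whose numbers lie in $b$.

Give all symbols except the $s_b$, and process the blocks in order of decreasing level. When $b$ is reached, any unknown symbol of tuple $b^+$ other than $s_b$ is some $s_{b'}$ with $b^+\in b'\subsetneq b$. Its position $b'$ lies in $B_b$, so $s_b$ can be recovered. Thus $g=2^{k+1}-1$, and (6) gives $\beta^{(2^k)}(G)\ge3-2^{1-k}$. ∎

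## Appendix C: Proof of Theorem 5, Part 2

The use of the Vámos matroid against Shannon inequalities follows [8] and [6]. This matroid has rank four, and its ground set $E$ consists of four pairs $\mathsf A,\mathsf B,\mathsf C,\mathsf D$. Juxtaposition denotes union. The sets $\mathsf{AB},\mathsf{AC},\mathsf{AD},\mathsf{BC},\mathsf{BD}$ are circuits, and every other four-element set is a basis.

*The graph.* For $e\in E$, let $Z_e$ be the set of pairs $(T,e)$ such that $e\notin T$ and $T\cup\{e\}$ is a circuit. The nodes of $G$ are the elements of $E$ and of the sets $Z_e$. Put
$$A_e=Z_e,\qquad A_z=T\cup(Z_e\setminus\{z\})\quad\text{for }z=(T,e).$$
Note that $\sum_e(|Z_e|-1)=n-16$.

*The polymatroidal bound.* Attach a circuit $Z_e\cup\{e\}$ to the Vámos matroid at each $e$ by parallel connection [20, Sec. 7.1]. This operation keeps both matroids as restrictions and raises the rank by $|Z_e|-1$. The resulting rank function $\varrho$ has $\varrho([n])=n-12$, and each node $j$ is spanned by $A_j$. The dual rank function
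$$f(S)=|S|+\varrho([n]\setminus S)-\varrho([n])$$
therefore satisfies the conditions of Section III-B, with $f([n])=12$.

*Reduction to the matroid.* Call the symbols with positions in $E$ *main*, and call each subtuple $x(Z_e)$ a *group*. A *spanning step* adds a new main symbol $x_e$ to a set containing $x(T)$, where $(T,e)\in Z_e$. We imitate such a step in $G$ as follows. Give all of $x(Z_e)$ except its symbol in position $(T,e)$, recover that symbol, and then recover $x_e$.

Each doubling will be over a spanned set of main symbols, together with the groups used to span it. This preserves the property that two tuples sharing a symbol in a position of $Z_e$ share all their symbols in the positions $Z_e\cup\{e\}$. Consequently, distinct steps of one spanning sequence use disjoint groups. In the final pattern, once all main symbols are known, one symbol of each unused group can also be recovered after the others are given.

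We apply Proposition 1 with $k=5$. Each $Z_e$-group in a set $F_i$ or in the final pattern contributes $|Z_e|-1$ given symbols. Let $N_e$ count $Z_e$-groups. The recursion $N_e(P_i)=2N_e(P_{i-1})-N_e(F_i)$ gives
$$\sum_{i=1}^52^{-i}N_e(F_i)+2^{-5}N_e(P_5)=1.$$
So the groups contribute exactly $n-16$ to the weighted count of given symbols. If $m_i$ main symbols are given in step $i$, and $m$ in the final pattern, then
$$\beta^{(32)}(G)\ge16-\sum_{i=1}^5\frac{m_i}{2^i}-\frac m{32}.\tag{11}$$
From here on we describe only the main symbols.

*The doublings.* First double $X$ over $\mathsf{AB}$, which is spanned by $m_1=3$ symbols. The result $Y$ has the tuples $\mathsf{ABCD}$ and $\mathsf{ABC'D'}$. Consider the sets
$$T_1=\mathsf{ACC'},\quad T_2=\mathsf{BCC'},\quad T_3=\mathsf{ADC'},\quad T_4=\mathsf{BDC'}.$$
Each is spanned by four symbols, namely its first pair and one symbol from each of its other two pairs. Each spans all of $Y$ after one symbol is added from whichever of $\mathsf A$ and $\mathsf B$ it lacks.

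Let $Y_0=Y$. For $i=1,\dots,4$, double the whole current pattern over the copy of $T_i$ in $Y_{i-1}$, and let $Y_i$ be the new copy of $Y_{i-1}$. Thus $m_2=\dots=m_5=4$. The final pattern is a tree of sixteen copies of $Y$, in which adjacent copies share a copy of some $T_i$. It contains the path $Y_0,\dots,Y_4$, whose five members all share $\mathsf C'$.

We span the final pattern as follows.

1. Five symbols span $Y_0$.
2. Since $\mathsf C'$ is now known, three more symbols span $Y_4$: one from each of its pairs $\mathsf A$, $\mathsf B$, and $\mathsf C$.
3. The copy $Y_2$ shares $\mathsf C$ with $Y_0$ and $\mathsf D$ with $Y_4$. Since $\mathsf{CD}$ is a basis and $\mathsf C'$ is known, $Y_2$ is spanned.
4. The copy $Y_1$ is spanned by $T_1\cup T_2$, and $Y_3$ is spanned by $T_3\cup T_4$. These sets are known from the neighboring copies.
5. Moving outward along the tree, each of the remaining eleven copies needs one symbol.

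Hence $m\le19$, and (11) gives
$$\beta^{(32)}(G)\ge16-\frac32-\frac{15}8-\frac{19}{32}=12+\frac1{32}.\qquad∎$$
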